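\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[ruled]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Optimal Frank-Wolfe Type Algorithm for Oracle-based\\ Min-max-min Optimization under Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study min-max-min robust optimization with $k$ solutions, $n$ binary variables and uncertainty budget $\Gamma$, when the feasible set is given by a linear optimization oracle. The problem is oracle-polynomial for $k=1$ and for $k\ge n+1$. We ask how well it can be approximated in between. A Frank-Wolfe type method, run for $k$ steps on a binomially smoothed objective, attains the ratio $\rho_k(\Gamma/n)$, the conditional value-at-risk of $\Bin(k,1/k)$ at tail probability $\Gamma/n$. For fixed $\Gamma/n$ and $k=o(n/\log n)$, any constant improvement needs $2^{\Omega(n/k)}$ oracle calls. With a second algorithm for small budgets, we show that the best oracle-polynomial ratio is $(1+o(1))\rho_k(\max\{\Gamma,k\}/n)$ for every $\Gamma$ and all $k\le n/(\log n)^{\omega(1)}$.
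\end{abstract}

\section{Introduction}
A decision-maker facing uncertain costs can prepare several solutions in advance and use the cheapest one once the costs are known. This leads to the min-max-min problem of \citet{BK17},
\begin{equation}\label{eq:M3}\tag{M$^3$}
\opt_k:=\min_{z^1,\dots,z^k\in\Z}\ \max_{c\in\U}\ \min_{i=1,\dots,k}c^\top z^i,
\end{equation}
where $\emptyset\ne\Z\subseteq\{0,1\}^n$. We consider the budgeted uncertainty set
\[
\U=\Big\{c:\ c_j=\bar c_j+d_ju_j,\ u\in[0,1]^n,\ \sum_j u_j\le\Gamma\Big\},\qquad \bar c,d\in\R^n_+,\quad 0<\Gamma\le n,
\]
and write $\gamma:=\Gamma/n$. The set $\Z$ is accessed only through an oracle that solves the deterministic problem $\min_{z\in\Z}c^\top z$ for a given cost vector $c$. The two ends of the range of $k$ are well understood.

\paragraph*{One Solution.}
For $k=1$, a list of $n+1$ deterministic problems solves \eqref{eq:M3} exactly \citep{BS03}.

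\paragraph*{Many Solutions.}
For $k\ge n+1$, the problem is a convex one over $\conv(\Z)$. \citet{BesK24} solve it to accuracy $\eps$ with $\mathcal O(\eps^{-2})$ oracle calls, by applying Frank-Wolfe to a smoothed objective.

\medskip
Each Frank-Wolfe step adds one feasible solution, so the iterate after $k$ steps is a candidate for \eqref{eq:M3}. We ask which smoothing should be used if the method must stop after $k$ steps, and whether any other use of the oracle gives better $k$ solutions. The answer is governed by the number
\[
\rho_k(\gamma):=\min_{\tau\in\{0,\dots,k\}}\Big\{\tau+\frac1\gamma\,\E(B-\tau)_+\Big\},\qquad B\sim\Bin(k,1/k),
\]
the mean of the upper $\gamma$-tail of $B$. For example, $\rho_1=1$ and $\rho_2(\gamma)=\min\{2,\,1+\frac1{4\gamma},\,\frac1\gamma\}$. For $\gamma=0.1$, $0.2$, $0.3$, the values used in the spanning tree experiments of \citet{BesK24}, the limits as $k\to\infty$ are about $3.04$, $2.52$ and $2.23$.

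Our contributions are as follows.
\begin{itemize}
\item We give a deterministic oracle-polynomial algorithm with ratio $\rho_k(\gamma)$ for all $n$, $k$ and $\Gamma$ (Theorem~\ref{thm:upper}). For $k=1$ it reduces to the Bertsimas--Sim algorithm.
\item We prove a matching lower bound for randomized algorithms (Theorem~\ref{thm:lower}). For fixed $k$ and $\gamma$, the oracle complexity jumps from polynomial to $2^{\Omega(n)}$ exactly at the ratio $\rho_k(\gamma)$.
\item Both results extend to algorithms that return $m\ge k$ solutions. For fixed $k\ge2$ and $\gamma<1$, reaching $(1+\eps)\opt_k$ in oracle-polynomial time takes $\Theta(\eps^{-2})$ solutions (Corollary~\ref{cor:rate}).
\item We give a better algorithm for budgets much smaller than $k$. This determines the best ratio asymptotically for all budgets and all $k\le n/(\log n)^{\omega(1)}$ (Corollary~\ref{cor:all}).
\end{itemize}

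\subsection{Preliminaries}
\subsubsection{Notation and Definitions}
We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $u(A)=\sum_{j\in A}u_j$. An algorithm is \emph{oracle-polynomial} if it runs in polynomial time on rational data, with oracle calls counted as single steps. As in the Bertsimas--Sim algorithm, queries need not lie in $\U$. Our algorithms use nonnegative cost vectors, and our lower bound allows all real ones.

Let $f(x):=\max_{c\in\U}c^\top x$. On $\R^n_+$ this function is monotone and positively homogeneous, and LP duality gives
\begin{equation}\label{eq:dual}
f(x)=\bar c^\top x+\min_{\theta\ge0}\Big\{\Gamma\theta+\sum_j(d_jx_j-\theta)_+\Big\}.
\end{equation}
By the minimax theorem, the value of a tuple of solutions is
\begin{equation}\label{eq:val}
\val(z^1,\dots,z^m):=\max_{c\in\U}\min_i c^\top z^i=\min\Big\{f\Big(\sum_i\lambda_iz^i\Big):\lambda\ge0,\ \sum_i\lambda_i=1\Big\},
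\end{equation}
which can be computed by a linear program.

For $m\ge k$, let $B_r\sim\Bin(r,1/k)$ and $\rho_{k,m}(\gamma):=\frac km\CVaR_\gamma(B_m)$, so that $\rho_{k,k}=\rho_k$. We use the two standard descriptions of the conditional value-at-risk \citep{RU02}:
\begin{equation}\label{eq:cvar}
\CVaR_\gamma(B_m)=\min_{\tau\in\{0,\dots,m\}}\Big\{\tau+\frac{\E(B_m-\tau)_+}{\gamma}\Big\}
=\max_{\substack{0\le\psi\le1\\ \E\psi(B_m)=\gamma}}\frac{\E[\psi(B_m)B_m]}{\gamma}.
\end{equation}
The choices $\psi\equiv\gamma$, $\tau=0$ and $\tau=m$ give $1\le\rho_{k,m}(\gamma)\le\min\{1/\gamma,k\}$.

In the analysis we fix an optimal tuple $z^{*1},\dots,z^{*k}$ of \eqref{eq:M3}, optimal weights $\lambda$ in \eqref{eq:val}, and a minimizer $\theta^*$ in \eqref{eq:dual} for $x^*=\sum_i\lambda_iz^{*i}$. Given a scale $\theta>0$, we put
\begin{equation}\label{eq:scale}
w_i^*=\frac{\lambda_i}{\theta},\qquad W^*=\frac1\theta,\qquad s^*=\sum_iw_i^*z^{*i},\qquad R^*=\bar c^\top s^*+\sum_j(d_js_j^*-1)_+.
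\end{equation}
If $\theta=\theta^*>0$, then $\Gamma+R^*=W^*\opt_k$.

\subsubsection{Algorithms for Min-max-min Optimization}
For budgeted uncertainty and fixed $k$, \citet{CGKP19} reduce \eqref{eq:M3} to $\mathcal O(n^{2k-1})$ subproblems, and \citet{TG26} improve this to $\mathcal O(n^k)$. These subproblems optimize over $k$-tuples jointly and are not instances of the deterministic problem. For $k=2$ they can be solved efficiently over some special sets $\Z$ \citep{CG21}.

\citet{K24} studies intermediate $k$ for general convex uncertainty. He analyzes the heuristic of \citet{BK17}, which solves the problem over $\conv(\Z)$ and keeps the $k$ solutions of largest weight. His guarantees depend on the cost range and on the cardinalities of the solutions. The only data-independent guarantees we know of are the elementary ones in the first three rows of Table~\ref{tab:overview}. The first and third follow from the monotonicity of $f$ by dropping light solutions from a convex combination, and the second follows from \eqref{eq:Vinf} below.

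\begin{table}[h]
\centering
\begin{tabular}{l|ll}
Method & Reference & Ratio\\\hline
Best single solution & \citet{BS03} & $k$\\
Minimizer of $(\bar c+d)^\top z$ & & $n/\Gamma$\\
$k$ heaviest solutions of the relaxation & \citet{BK17} & $(n+1)/k$\\\hline
Binomial smoothing & Theorem~\ref{thm:upper} & $\rho_k(\Gamma/n)$\\
Truncated binomial smoothing & Theorem~\ref{thm:small} & $(1+o(1))\frac{\ln(n/k)}{\ln\ln(n/k)}$
\end{tabular}
\caption{Oracle-polynomial approximation ratios for \eqref{eq:M3} under budgeted uncertainty.}
\label{tab:overview}
\end{table}

The heuristic really can lose a factor of about $t=n/\max\{k,\Gamma\}$. Let $k,\Gamma<n-1$, and let $\Z$ consist of the unit vectors. Give the first $n-1$ items $\bar c_j=0$ and $d_j=1$, and give the last item a certain cost slightly above $\Gamma/(n-1)$. The relaxation ignores the last item, while any $k$ of the others have value $\min\{1,\Gamma/k\}$. Our algorithms lose a factor of at most $(1+o(1))\ln t/\ln\ln t$ as $t\to\infty$.

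\subsubsection{Related Techniques}
Our smoothed objective is a pessimistic estimator in the sense of \citet{R88}, minimized greedily as in the oblivious rounding of \citet{Y95}. The comparison of bounded variables with Bernoulli variables goes back to \citet{H63}, and the order $\ln t/\ln\ln t$ is familiar from \citet{RT87}. Poisson expressions govern the approximation of separable convex congestion costs \citep{MS18,PG21}. Those results do not apply to \eqref{eq:M3}: the weights $\lambda$ are decision variables, and for the hinge costs in \eqref{eq:dual} their ratio is unbounded.

Our lower bound uses random partition systems, introduced by \citet{F98} and used for congestion games by \citet{PG21}. For an earlier oracle lower bound in robust combinatorial optimization, under other uncertainty sets, see \citet{B20}.

\section{An Oracle Algorithm via Binomial Smoothing}
In this section $m\ge k$ is the number of returned solutions, $\rho:=\rho_{k,m}(\gamma)$, and $\tau$ is a minimizer in \eqref{eq:cvar}. One oracle call gives a minimizer $z^\infty$ of $(\bar c+d)^\top z$ over $\Z$. Let $V_\infty$ be its cost. Since $\bar c+\gamma d\in\U$,
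\begin{equation}\label{eq:Vinf}
\gamma V_\infty\le\opt_k\le\val(z^\infty)\le V_\infty.
\end{equation}

\subsection{Objective Smoothing}
We work with unnormalized sums $s=\sum_tw_tz^t$. When $r$ steps remain, we use the smoothed objective
\[
F_r(s):=\Gamma\tau+\bar c^\top s+\sum_j\Phi_r(d_js_j),\qquad \Phi_r(y):=\E(y+B_r-\tau)_+.
\]
The smoothing vanishes in the last step. By \eqref{eq:dual} and the choice of $\tau$,
\begin{equation}\label{eq:ends}
F_0(s)\ge f(s),\qquad F_m(0)=\tfrac mk\rho\,\Gamma.
\end{equation}
Each $\Phi_r$ is convex, nondecreasing and $1$-Lipschitz. It is linear between consecutive integers, has slope $1$ on $[\tau,\infty)$, and satisfies
\begin{equation}\label{eq:rec}
\Phi_{r+1}(y)=\Phi_r(y)+\tfrac1k\big(\Phi_r(y+1)-\Phi_r(y)\big).
\end{equation}

Since $F_r$ is separable, for binary $z$ we have $F_r(s+wz)-F_r(s)=(c^w)^\top z$, where
\begin{equation}\label{eq:secant}
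c^w_j:=w\bar c_j+\Phi_r(d_js_j+wd_j)-\Phi_r(d_js_j).
\end{equation}
Algorithm~\ref{alg:main} passes these finite differences to the oracle in place of a gradient. Its normalized iterates $x_t=s^t/\sum_{i\le t}w_i$ follow the usual Frank-Wolfe update.

\begin{algorithm}
\KwData{Linear oracle for $\Z$, target value $V<V_\infty$}
$s^0\gets0$\;
\For{$t=1,\dots,m$}{
 $\Omega_t\gets\{0\}\cup\big(\{\ell/d_j-s^{t-1}_j:\ d_j>0,\ \ell\in[\tau]\}\cap\R_+\big)$\;
 \For{$w\in\Omega_t$}{
  compute $c^w$ by \eqref{eq:secant} with $r=m-t$ and $s=s^{t-1}$\;
  $z(w)\gets\argmin_{z\in\Z}(c^w)^\top z$ \hfill(one oracle call)\;
 }
 $w_t\gets\argmin_{w\in\Omega_t}\ (c^w)^\top z(w)-Vw$\;
 $z^t\gets z(w_t)$,\quad $s^t\gets s^{t-1}+w_tz^t$\;
}
\Return $z^1,\dots,z^m$
\caption{Frank-Wolfe with binomial smoothing}
\label{alg:main}
\end{algorithm}

Let $W=\sum_tw_t$. We call a run \emph{successful} if $W>0$ and $F_0(s^m)\le VW$. By \eqref{eq:val} and \eqref{eq:ends}, the output of a successful run has value at most $f(s^m)/W\le V$.

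For $k=m=\tau=1$, the queried vectors $c^w$ with $w>0$ are multiples of $(\bar c_i+(d_i-d_j)_+)_{i\in[n]}$. Together with $\bar c+d$, they form the list of \citet{BS03}.

\subsection{Approximation Guarantee}
\begin{lemma}\label{lem:run}
If $\rho\opt_k\le V<V_\infty$, then Algorithm~\ref{alg:main} is successful.
\end{lemma}
\begin{proof}
We have $\theta^*>0$, since otherwise $\opt_k=(\bar c+d)^\top x^*\ge V_\infty$. We also have $\tau\ge1$, since otherwise $\rho=1/\gamma$ and $\rho\opt_k\ge V_\infty$ by \eqref{eq:Vinf}. We use \eqref{eq:scale} with $\theta=\theta^*$.

Consider iteration $t$, and let $r=m-t$ and $s=s^{t-1}$. For fixed $z\in\Z$, the function $w\mapsto F_r(s+wz)-Vw$ is piecewise linear on $\R_+$ with breakpoints in $\Omega_t$. Its final slope is $(\bar c+d)^\top z-V>0$, so it attains its minimum in $\Omega_t$. Hence $(w_t,z^t)$ minimizes $F_r(s+wz)-Vw$ over all of $\R_+\times\Z$. Comparing with the average over the $k$ pairs $(w_i^*,z^{*i})$ gives
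\begin{equation}\label{eq:avg}
F_r(s^t)-Vw_t\le\frac1k\sum_{i=1}^kF_r(s+w_i^*z^{*i})-\frac{VW^*}{k}.
\end{equation}

Fix a coordinate $j$. Put $y=d_js_j$, $a_i=d_jw_i^*z^{*i}_j\ge0$ and $A=\sum_ia_i=d_js_j^*$. Then
\[
\sum_{i=1}^k\big(\Phi_r(y+a_i)-\Phi_r(y)\big)\le\Phi_r(y+A)-\Phi_r(y)\le\Phi_r(y+1)-\Phi_r(y)+(A-1)_+,
\]
where the first inequality follows from convexity and the second holds because $\Phi_r$ is nondecreasing and $1$-Lipschitz. By \eqref{eq:rec} we obtain $\frac1k\sum_i\Phi_r(y+a_i)\le\Phi_{r+1}(y)+\frac1k(A-1)_+$. Summing over $j$ and adding the linear terms turns \eqref{eq:avg} into
\[
F_{m-t}(s^t)-Vw_t\le F_{m-t+1}(s^{t-1})+\frac{R^*-VW^*}{k}.
\]
We sum over $t$ and use \eqref{eq:ends}, $\rho\ge1$ and $\Gamma+R^*=W^*\opt_k$:
\[
F_0(s^m)-VW\le\frac mk\big(\rho\Gamma+R^*-VW^*\big)\le\frac mkW^*\big(\rho\opt_k-V\big)\le0.
\]
Finally, $F_0(s^m)\ge\Gamma\tau>0$ forces $W>0$.
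\end{proof}

The target $V$ can be removed without loss by parametric search \citep{M79}.

\begin{theorem}\label{thm:upper}
For all $n$, $\Gamma$ and $m\ge k$, a deterministic oracle-polynomial algorithm finds $z^1,\dots,z^m\in\Z$ with
\[
\val(z^1,\dots,z^m)\le\rho_{k,m}(\gamma)\opt_k,
\]
using $\mathcal O(m^3n\log(2mn))$ oracle calls.
\end{theorem}
\begin{proof}
The algorithm returns the best tuple it encounters, starting with $m$ copies of $z^\infty$. Let $V^*=\rho\opt_k$. If $V^*\ge V_\infty$, the first tuple suffices. Otherwise $0<V^*<V_\infty$ by \eqref{eq:Vinf}.

We simulate Algorithm~\ref{alg:main} for all $V$ in an open interval $(V^-,V^+)$ at once, starting from $(0,V_\infty)$. We maintain three properties: $V^-<V^*$; a tuple of value at most $V^+$ is known; and the iterations simulated so far are valid for every $V$ in the interval.

Given $s^{t-1}$, the oracle calls of iteration $t$ do not depend on $V$. The choice of $w_t$ is read off the lower envelope of the lines $V\mapsto(c^w)^\top z(w)-Vw$, $w\in\Omega_t$, which has at most $n\tau$ breakpoints. We perform a binary search over the breakpoints in the interval. At a tested breakpoint $V$ we do a separate, complete run of Algorithm~\ref{alg:main}. If the run is successful, we set $V^+=V$. Otherwise $V<V^*$ by Lemma~\ref{lem:run}, and we set $V^-=V$. After $\mathcal O(\log(2mn))$ runs the interval contains no breakpoint. Then $w_t$ is the same throughout the interval, and the simulation continues.

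After $m$ iterations there are two cases. If $V^+\le V^*$, a known tuple has value at most $V^*$. Otherwise $V^*\in(V^-,V^+)$, so the simulation is a run with target $V^*$, and its output has value at most $V^*$ by Lemma~\ref{lem:run}.

There are $\mathcal O(m\log(2mn))$ runs, each with at most $m(n\tau+1)$ calls, and $\tau\le m$. Every weight is an integer combination of the numbers $1/d_j$ with coefficients at most $2^m\tau$ in absolute value. Hence all numbers have polynomial encoding length.
\end{proof}

\section{A Matching Lower Bound}
The hard instances have $\bar c=0$ and $d=(1,\dots,1)$. They hide $k$ disjoint solutions among many solutions that overlap like independent random sets.

\begin{theorem}\label{thm:lower}
Let $m\ge k$, $\eps\in(0,1)$ and $\Gamma\le\Gamma'\le n$. Put
\[
\gamma'=\frac{\Gamma'}n,\qquad \sigma=1+\frac{2m}k+\ln\frac1{\gamma'},\qquad \eta=\frac{\eps^2\,\Gamma'}{36\,m\sigma^2}.
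\]
Suppose a randomized algorithm makes at most $T$ oracle calls and, for every $\Z$ and every oracle for $\Z$, returns with probability at least $1/2$ solutions $z^1,\dots,z^m\in\Z$ of value at most $(1-\eps)\rho_{k,m}(\gamma')\opt_k$ for the budget $\Gamma$. Then
\[
T\ge\frac{e^\eta}{4k^2}-m-1.
\]
\end{theorem}

The main case is $\Gamma'=\Gamma$; larger values of $\Gamma'$ serve to treat small budgets. Let $\rho':=\rho_{k,m}(\gamma')$ and $N:=\lfloor e^\eta/(2k)\rfloor$. We show that $T\ge N/(2k)-m$, which implies the theorem. We may therefore assume $N\ge m$.

\subsection{Partition Systems}
\begin{lemma}\label{lem:partitions}
There are $N$ partitions $(A_{p,1},\dots,A_{p,k})$, $p\in[N]$, of $[n]$ with the following property. The incidence vectors of any $m$ or fewer classes, taken from distinct partitions, have value greater than $(1-\eps)\rho'\Gamma/k$.
\end{lemma}
\begin{proof}
Adding classes cannot increase the value, so it suffices to treat exactly $m$ classes. Let $\delta=\eps/3$ and $v=\rho'\Gamma'/k$. Note that $v\le n/k$ because $\rho'\le1/\gamma'$.

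Let $\psi$ attain the maximum in \eqref{eq:cvar} for $\gamma'$. Then $\psi/\gamma'$ is a probability density with respect to the law of $B_m$. The function $(\ln y)^2$ is concave on $[e,\infty)$, so Jensen's inequality applied to $y=e^{B_m+1}$ gives
\begin{equation}\label{eq:second}
\frac{\E[\psi(B_m)B_m^2]}{\gamma'}\le\Big(1+\ln\frac{\E e^{B_m}}{\gamma'}\Big)^2\le\sigma^2.
\end{equation}

In each partition, assign each element to a uniformly random class, all independently. Fix classes $A_1,\dots,A_m$ from distinct partitions. The counts $b_j=|\{i:j\in A_i\}|$ are independent copies of $B_m$. Put $u_j=\psi(b_j)$. Then $\E\sum_ju_j=\Gamma'$, and by symmetry $\E\,u(A_i)=\frac nm\E[\psi(B_m)B_m]=v$. We require:
\begin{itemize}
\item[(a)] $\sum_ju_j\le(1+\delta)\Gamma'$;
\item[(b)] $\sum_{i\in I}u(A_i)\ge|I|v-\delta\Gamma'$ for every nonempty $I\subseteq[m]$;
\item[(c)] every class of every partition has at least $(1-\delta)n/k$ elements.
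\end{itemize}

By Chernoff's bound, (a) fails with probability at most $e^{-\delta^2\Gamma'/3}\le e^{-2m\eta}$. For (b) we use that independent nonnegative variables $X_j$ satisfy
\[
\Pr\Big[\sum_jX_j\le\sum_j\E X_j-a\Big]\le\exp\Big(-\frac{a^2}{2\sum_j\E X_j^2}\Big)\qquad(a>0);
\]
see \citet{M03}. Take $X_j=\psi(b_j)\,|\{i\in I:j\in A_i\}|$. By \eqref{eq:second} we have $\sum_j\E X_j^2\le\Gamma'\sigma^2$, so each inequality in (b) fails with probability at most $e^{-\delta^2\Gamma'/(2\sigma^2)}=e^{-2m\eta}$.

Over all choices of classes there are at most $(2Nk)^m\le e^{m\eta}$ conditions of types (a) and (b). Condition (c) fails with probability at most $Nk\,e^{-\delta^2n/(2k)}\le e^{-\eta}/2$. Since $e^\eta\ge2$, the total failure probability is at most $3/4$. We fix partitions for which all conditions hold.

Given $A_1,\dots,A_m$, apply (b) to $I=\{i:u(A_i)<v\}$. This gives $\sum_i(v-u(A_i))_+\le\delta\Gamma'$. For each $i$ in turn, raise entries of $u$ inside $A_i$, keeping them at most $1$, until $u(A_i)\ge(1-\delta)v$. This is possible by (c) and $v\le n/k$, and it adds at most $\delta\Gamma'$ in total. By (a), the resulting vector has sum at most $(1+2\delta)\Gamma'$. Multiplying it by $\Gamma/((1+2\delta)\Gamma')$ gives a scenario in $\U$ in which each $A_i$ costs at least
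\[
\frac{1-\delta}{1+2\delta}\cdot\frac{\rho'\Gamma}{k}>(1-\eps)\frac{\rho'\Gamma}{k}.\qedhere
\]
\end{proof}

\subsection{Oracle Complexity}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the partitions of Lemma~\ref{lem:partitions}. Draw $\pi:[N]\to[k]$ and $q\in[N]$ uniformly and independently. In instance $\Z_0$ the \emph{active} pairs are $(p,\pi(p))$ for $p\in[N]$. In instance $\Z_q$ the pairs $(q,1),\dots,(q,k)$ are active as well. The feasible solutions are the incidence vectors of the classes $A_{p,i}$ with $(p,i)$ active. The classes of partition $q$ average to $\frac1k(1,\dots,1)$, so $\opt_k\le\Gamma/k$ on $\Z_q$.

On a query $c$, the oracle scans all $Nk$ pairs in increasing order of $c(A_{p,i})$, breaking ties lexicographically. It returns the class of the first active pair.

We let the algorithm end with $m$ extra calls, one with costs $(1-2z^i_j)_{j\in[n]}$ for each output $z^i$. If $z^i$ is feasible, this call returns $z^i$.

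Fix the random bits of the algorithm and run it on $\Z_0$. We reveal $\pi(p)$ only when a scan first reaches a pair $(p,i)$, and we say that $p$ is then \emph{opened}. Conditionally on the past, this pair is active with probability $1/k$, in which case the scan stops. Hence each call opens at most $k$ partitions in expectation. The run on $\Z_0$ does not depend on $q$, so $q$ is opened with probability at most $k(T+m)/N$.

Suppose that $q$ is not opened. Then no scan reaches a pair $(q,i)$, and the run on $\Z_q$ is identical to the run on $\Z_0$. If its outputs are feasible for $\Z_q$, they were returned by the extra calls, so they are classes of the form $A_{p,\pi(p)}$. By Lemma~\ref{lem:partitions}, their value exceeds $(1-\eps)\rho'\opt_k$, and the algorithm fails on $\Z_q$. Therefore $1/2\le k(T+m)/N$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} have the following consequences.

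\begin{corollary}\label{cor:exact}
Let $m=k$ and fix $\eps\in(0,1)$.
\begin{itemize}
\item[(i)] If $\gamma$ is fixed and $k=o(n/\log n)$, then the ratio $\rho_k(\gamma)$ is attainable in oracle-polynomial time, while the ratio $(1-\eps)\rho_k(\gamma)$ needs $2^{\Omega(n/k)}$ calls.
\item[(ii)] If $k$ is fixed and $\Gamma\le k^{-k}n$, then the best single solution has ratio $k$, while the ratio $(1-\eps)k$ needs $2^{\Omega(n)}$ calls.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), take $\Gamma'=\Gamma$. For (ii), take $\Gamma'=k^{-k}n$. Since $\Pr[B_k=k]=k^{-k}$, we have $\rho_k(k^{-k})=k$.
\end{proof}

The next corollary shows that the $\eps^{-2}$ dependence of smoothed Frank-Wolfe reappears in the number of solutions, even when the benchmark uses only two.

\begin{corollary}\label{cor:rate}
Let $\eps\in(0,1]$. If $m\ge\max\{k,\,4k\ln(1/\gamma)/\eps^2\}$, then $m$ solutions of value at most $(1+\eps)\opt_k$ can be found in oracle-polynomial time. For fixed $k\ge2$ and $\gamma<1$, and all small $\eps$, any method that guarantees this value with $2^{o(n)}$ calls needs $m=\Omega(\eps^{-2})$.
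\end{corollary}
\begin{proof}
For $a\in(0,1]$, Jensen's inequality under the density $\psi/\gamma$ gives
\[
\exp\big(a\CVaR_\gamma(B_m)\big)\le\frac{\E e^{aB_m}}{\gamma}\le\frac{e^{(a+a^2)m/k}}{\gamma}.
\]
Thus $\rho_{k,m}(\gamma)\le1+a+k\ln(1/\gamma)/(am)$, and $a=\eps/2$ proves the first claim.

The standardized binomial converges to a standard normal variable $G$ in distribution and has uniformly bounded second moments. Hence, as $m\to\infty$,
\[
\rho_{k,m}(\gamma)=1+\big(\CVaR_\gamma(G)+o(1)\big)\sqrt{(k-1)/m},\qquad\CVaR_\gamma(G)>0.
\]
So for small $\eps$ there is an $m\ge k$ of order $\eps^{-2}$ with $\rho_{k,m}(\gamma)>1+\eps$. Theorem~\ref{thm:lower}, with this $m$ fixed and $n\to\infty$, rules out $m$ or fewer solutions.
\end{proof}

\section{Small Budgets}
When $\Gamma$ is much smaller than $k$, the ratio $\rho_k(\gamma)$ can be improved. To force a value $V$, the adversary never needs to raise a single cost by more than $V$. Building this into the smoothed objective replaces $n/\Gamma$ by $n/k$.

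\subsection{Truncated Smoothing}
\begin{theorem}\label{thm:small}
Let $k\le n$ and let $\eps\in(0,1)$ be rational. Let $\tau$ be the smallest positive integer with $(\eps\tau/e)^\tau\ge n/(\eps k)$. For every $\Gamma$, a deterministic algorithm finds $k$ solutions of value at most
\[
\frac{\tau+1/\eps}{(1-\eps)^4}\,\opt_k
\]
with at most $n+1+k(1+\eps^{-1}\ln k)$ oracle calls. For fixed $\eps$ it is oracle-polynomial.
\end{theorem}
\begin{proof}
We first compute $\opt_1$ with $n+1$ calls \citep{BS03}, and we may assume $\opt_1>0$. Recall that $\opt_1/k\le\opt_k\le\opt_1$. We try all values $\nu=(1-\eps)^l\opt_1\ge\opt_1/k$, $l=0,1,\dots$, and keep the best result. There are at most $1+\eps^{-1}\ln k$ of them, and one satisfies $\opt_k\le\nu\le\opt_k/(1-\eps)$. We analyze this one.

\emph{The algorithm.} Put
\[
w=\frac{(1-\eps)\Gamma}{k\nu},\qquad V=\frac{(\tau+1/\eps)\nu}{(1-\eps)^3}.
\]
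For $j\in J:=\{j:d_j>0\}$, put
\[
h_j=\min\{1,V/d_j\},\qquad a_j=\min\{1,wd_j\},\qquad p_j=\min\{1,1/(\eps ka_j)\}.
\]
With $B_{j,r}\sim\Bin(r,p_j)$, define
\[
\Psi_{j,r}(y)=\E(y+a_jB_{j,r}-\tau)_+,\qquad G_r(s)=\Gamma\tau+\bar c^\top s+\sum_{j\in J}h_j\Psi_{j,r}(d_js_j).
\]
Start from $s^0=0$. For $t=1,\dots,k$, let $z^t$ minimize $G_{k-t}(s^{t-1}+wz)$ over $\Z$, and set $s^t=s^{t-1}+wz^t$. By separability, each step is one oracle call.

\emph{The initial value.} The definition of $\tau$ implies $\eps\tau>e$. Let $\ell=\lfloor\tau/a_j\rfloor\ge\tau$. From $(b-\ell)_+\le\binom b{\ell+1}$, $kp_j\le1/(\eps a_j)$ and $\ell+1>\tau/a_j$ we obtain
\[
\Psi_{j,k}(0)\le a_j\binom k{\ell+1}p_j^{\ell+1}\le a_j\Big(\frac{ekp_j}{\ell+1}\Big)^{\ell+1}\le a_j\Big(\frac e{\eps\tau}\Big)^\tau\le a_j\frac{\eps k}{n}.
\]
Since $h_ja_j\le Vw$, it follows that $G_k(0)\le\Gamma\tau+\eps Vkw$.

\emph{One step.} We use \eqref{eq:scale} with $\theta=\nu/\Gamma$. Then $\theta\ge\theta^*$, because $\Gamma\theta^*\le\opt_k\le\nu$. Hence $R^*\le\opt_k/\theta\le\Gamma$. Moreover, $kw=(1-\eps)W^*$, so the indices with $w_i^*\ge w$ have total weight at least $\eps W^*$. Draw such an index $i$ with probability proportional to $w_i^*$. Then, coordinatewise,
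\[
wz^{*i}\le s^*\qquad\text{and}\qquad\E[wz^{*i}]\le\frac{s^*}{\eps k}.
\]

Fix $j\in J$. Split the increment $wd_jz^{*i}_j$ as $\xi+\xi'$, where $\xi=wd_jz^{*i}_j/\max\{1,d_js_j^*\}$. The two inequalities above give
\[
0\le\xi\le a_j,\qquad\E\xi\le\min\Big\{a_j,\frac1{\eps k}\Big\}=p_ja_j,\qquad\xi'\ge0,\qquad\E\xi'\le\frac{(d_js_j^*-1)_+}{\eps k}.
\]
As $\Psi_{j,r}$ is convex, nondecreasing and $1$-Lipschitz,
\[
\E\Psi_{j,r}(y+\xi+\xi')\le(1-p_j)\Psi_{j,r}(y)+p_j\Psi_{j,r}(y+a_j)+\E\xi'=\Psi_{j,r+1}(y)+\E\xi'.
\]
Using $h_j\le1$, we get $\E\,G_r(s+wz^{*i})\le G_{r+1}(s)+R^*/(\eps k)$. The algorithm's choice is at least as good as this expectation. Summing over the $k$ steps gives
\begin{equation}\label{eq:G}
\frac{G_0(s^k)}{kw}\le\frac{\Gamma(\tau+1/\eps)}{kw}+\eps V=\big((1-\eps)^2+\eps\big)V<V.
\end{equation}

\emph{The value of the output.} Let $c\in\U$ be given by $u$. Let $c'$ be the scenario obtained by replacing $u_j$ with $\min\{u_j,h_j\}$ for $j\in J$. Then $(c')^\top s^k\le G_0(s^k)$, so by \eqref{eq:G} some $z^t$ satisfies $(c')^\top z^t<V$. If $u_j>h_j$, then $c'_j\ge V$, and hence $z^t_j=0$. Therefore $c^\top z^t=(c')^\top z^t<V$. This proves $\val(z^1,\dots,z^k)\le V$, and the claim follows from $\nu\le\opt_k/(1-\eps)$.
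\end{proof}

\subsection{The Threshold for All Budgets}
Write $L(t)=\ln t/\ln\ln t$.

\begin{lemma}\label{lem:asym}
As $\gamma\to0$, we have $\rho_k(\gamma)=(1+o(1))\min\{k,L(1/\gamma)\}$, uniformly in $k$.
\end{lemma}
\begin{proof}
We have $\rho_k\le k$ and $\E(B_k-\ell)_+\le\binom k{\ell+1}k^{-\ell-1}\le1/(\ell+1)!$. Thus $\rho_k(\gamma)\le\ell+1$ whenever $(\ell+1)!\ge1/\gamma$. For $1\le\ell\le k$ we have
\[
\Pr[B_k=\ell]\ge(k/\ell)^\ell k^{-\ell}(1-1/k)^{k-1}\ge\ell^{-\ell}/e.
\]
Thus $\rho_k(\gamma)\ge\ell$ whenever $\ell\le k$ and $e\ell^\ell\le1/\gamma$. Both conditions involving $\gamma$ change their truth value at $\ell=(1+o(1))L(1/\gamma)$.
\end{proof}

\begin{corollary}\label{cor:all}
Let $\Gamma=\Gamma(n)\in(0,n]$ be arbitrary, and let $k=k(n)$ satisfy $\ln(n/k)/\ln\ln n\to\infty$. Put
\[
\rho^*=\rho_k\big(\max\{\Gamma,k\}/n\big).
\]
For every fixed $\eps\in(0,1)$ and all large $n$, Problem~\eqref{eq:M3} can be approximated within $(1+\eps)\rho^*$ in oracle-polynomial time. Any randomized algorithm with ratio $(1-\eps)\rho^*$ needs $n^{\Omega(\log n)}$ oracle calls.
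\end{corollary}
\begin{proof}
If $\Gamma\ge k$, the upper bound is Theorem~\ref{thm:upper}. If $\Gamma<k$, we take the better of the best single solution and the output of Theorem~\ref{thm:small}, run with a sufficiently small fixed parameter. In that theorem $\tau=(1+o(1))L(n/k)$, so the bound follows from Lemma~\ref{lem:asym}.

For the lower bound, let $\Gamma'=\max\{\Gamma,k\ln^4n\}$, which is at most $n$ for large $n$. If $\Gamma'=\Gamma$, then $\rho_k(\Gamma'/n)=\rho^*$. Otherwise both $\Gamma'$ and $\max\{\Gamma,k\}$ lie in $[k,k\ln^4n]$. The assumption on $k$ gives $L(n/(k\ln^4n))=(1+o(1))L(n/k)$, so $\rho_k(\Gamma'/n)=(1+o(1))\rho^*$ by Lemma~\ref{lem:asym}. We apply Theorem~\ref{thm:lower} with $m=k$ and $\eps/2$. There $\sigma\le3+\ln n$, and hence $\eta=\Omega(\ln^2n)$.
\end{proof}

\section{Conclusion}
We determined how well a linear optimization oracle can approximate min-max-min problems under budgeted uncertainty. For budgets proportional to $n$ and $k=o(n/\log n)$, the optimal ratio is exactly the conditional value-at-risk of a binomial distribution, and $k$ steps of a suitably smoothed Frank-Wolfe method attain it. For general budgets the same formula holds asymptotically, with $\Gamma$ replaced by $\max\{\Gamma,k\}$.

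Our lower bound says nothing when $k$ is of order $n/\log n$ or larger, and for small budgets it is sharp only for $k\le n/(\log n)^{\omega(1)}$. It also applies only to black-box methods, so structured sets such as spanning trees may admit better ratios. We have not tested the algorithms numerically. A comparison with the heuristic based on the convex relaxation would be a natural next step.

\end{document}
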